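\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Strong convergence and chattering]{Strong convergence and chattering of forward-backward penalty schemes for linear control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the time-invariant systems $\dot y=Ay+Bu$ on which forward-backward iterations, with or without penalization of the dynamics, always converge better than weakly. The problem is least-squares tracking of an output, with a polyhedral control cost and no energy term. The controls converge in measure for all outputs, costs and targets if, and only if,
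$$\rank B\le1\qquad\text{or}\qquad AB\in\R B.$$
For every other system, and almost every scalar output, one two-sided bound on the control and a Lipschitz target produce permanent chattering. The error keeps nearly all of its initial norm, and no subsequence converges in measure. The same target defeats ergodic averaging, the proximal algorithm and the Douglas--Rachford algorithm. A system with ten inputs shows this behavior with controls confined to a box. When the whole state is tracked and the control set is compact, convergence is always strong.
\end{abstract}

\maketitle

\section{Introduction}

In 1975, R. Bruck \cite{Bru} published the weak convergence theorem for gradient flows of convex functions in Hilbert space. Three years later, J.-B. Baillon \cite{Bai} showed that convergence in norm can fail. O. G\"uler \cite{Gul} carried the example over to the proximal algorithm in 1991. In 2004, H. Hundal \cite{Hun} found a cone and a hyperplane whose alternating projections converge only weakly. The counterexamples for the forward-backward algorithm \cite{CW}, for the Douglas--Rachford algorithm \cite{BC} and, in 2026, for Ces\`aro means \cite{BT} belong to the same family. In each of them, a convex function or a convex set is manufactured for the purpose. One may thus hope that the problems to which these algorithms are actually applied are immune. J. Borwein, B. Sims and M. Tam \cite{BST} pursued this question for projection methods.

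\subsection*{Penalization and control}
Following \cite{AC,ACP}, M.-O. Czarnecki, N. Noun and J. Peypouquet \cite{CNP} introduced in 2014 the splitting forward-backward penalty scheme. To minimize $\Phi+\Phi_2$ over the minimizers of $\Psi_1+\Psi_2$, it iterates
$$x_{n+1}=(I+\lambda_n\partial\Phi_2+\lambda_n\beta_n\partial\Psi_2)^{-1}\big(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)\big).$$
They prove weak convergence, and strong convergence under strong convexity or bounded inf-compactness. Their model application is the sparse control of a linear differential equation, where $\Psi_1$ penalizes the dynamics and $\Psi_2$ enforces the bounds on the control.

The cost of that model contains an energy term $\|u\|^2$, which makes it strongly convex. Without it, neither criterion for strong convergence applies, and one is left with
$$\min\ \frac12\int_0^1|Cy-\bar z|^2\,dt+\int_0^1g(u)\,dt,\qquad \dot y=Ay+Bu,\quad y(0)=0.\leqno(OCP)$$
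Here $A,B,C$ are constant matrices and $g$ is polyhedral, for instance an $\ell^1$ norm restricted to a box. Weak convergence now leaves room for \emph{chattering}: the computed controls could oscillate faster and faster, with undiminished amplitude, while the states converge. The only infinite-dimensional datum that could cause this is the target $\bar z$.

\subsection*{A criterion on the system}
Can the energy term be dropped? Does Baillon's phenomenon occur in so rigid a class of problems? We prove that the controls
\begin{itemize}
\item[i)] converge in measure for all $C$, $g$ and $\bar z$ exactly when $\rank B\le1$ or $AB$ is a multiple of $B$ (Theorem \ref{T1});
\item[ii)] converge strongly for every system, singular arcs included, when the whole state is tracked and the control set is compact (Theorem \ref{T2});
\item[iii)] chatter forever for a suitable bound and target, as soon as the output is scalar and the rows $CB$ and $CAB$ are independent (Theorem \ref{T3});
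\item[iv)] can chatter forever inside the box $[-1,1]^m$ (Theorem \ref{T4}).
\end{itemize}
So the phenomenon is present in almost every system with at least two states and two inputs. We know of no earlier example of it in a time-invariant linear-quadratic control problem.

\subsection*{Organization of the paper}
Section \ref{S2} contains the hypotheses and the theorems. Section \ref{S3} relates them to what is known for several classical methods. Section \ref{S4} describes the smallest chattering example, and Section \ref{S5} is devoted to the proofs.

\section{Main results}\label{S2}

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$ with values in a Euclidean space, whose own norm and product are written $|a|$ and $a\cdot b$. Recall that a bounded sequence of $L^2$ converges in measure if, and only if, it converges in $L^1$. It then converges to the same limit in $L^p$ for $p<2$, and weakly in $L^2$.

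Let $A\in\R^{d\times d}$ and $B\in\R^{d\times m}$, let $C$ have $d$ columns, and let $\bar z\in L^2$. Write $Su$ for the state produced by a control $u\in L^2(0,1;\R^m)$, and $K=CS$. Both operators are compact. A nonzero initial state or a forcing term can be absorbed in $\bar z$.

The function $g$ is \emph{polyhedral}: $g=g_0+\delta_U$, where $g_0$ is a maximum of finitely many affine functions and $\delta_U$ is the indicator of a nonempty polyhedron $U\subset\R^m$. Set $G(u)=\int_0^1g(u)\,dt$, and let $\U$ be the set of controls with values in $U$.

\subsection{Assumptions}
We treat two forms of the algorithm together:
\begin{itemize}
\item the \emph{penalized form}, where $x=(u,y)$, $\pi x=u$, $Ju=(u,Su)$ and $Qx=Cy$;
\item the \emph{reduced form}, where $x=u$, $\pi=J=I$ and $Q=K$.
\end{itemize}
In both cases put $M=I-J\pi$, so that $QJ=K$ and $MJ=0$. The iteration is
$$x_{n+1}=\prox_{\lambda_nG\circ\pi}\big(x_n-\lambda_nQ^*(Qx_n-\bar z)-\lambda_n\beta_nM^*Mx_n\big),\qquad u_n=\pi x_n.\leqno(SFBP)$$
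The penalized form is the scheme of \cite{CNP} with $\Phi=\frac12\|Cy-\bar z\|^2$, $\Phi_2=\int g_0(u)$, $\Psi_1=\frac12\|y-Su\|^2$ and $\Psi_2=\delta_\U(u)$. The reduced form is the proximal gradient method, in which $\beta_n$ plays no role.

For a fixed margin $\kappa\in(0,1)$, we assume:
$$\left\{\begin{array}{rl}
i)&(OCP)\text{ has a solution};\\
ii)&\beta_n\ge1,\quad\sum\lambda_n=+\infty,\quad\sum\lambda_n/\beta_n<+\infty;\\
iii)&0<\lambda_n\le1/\kappa,\quad\lambda_n(\|Q\|^2+\beta_n\|M\|^2)\le2-\kappa.
\end{array}\right.\leqno{\rm(H)}$$

\subsubsection*{On Part ii)}
The function $\Psi_1+\Psi_2$ dominates half the squared distance to its minimizers. Hence the summability of $\lambda_n/\beta_n$ implies the condition on Fenchel conjugates used in \cite{CNP}.

\subsubsection*{On Part iii)}
This is the usual stability bound for a forward step. The choice $\beta_n=n$, $\lambda_n=\lambda/n$, with $\lambda$ small, satisfies ii), iii) and the hypotheses of \cite[Theorem 3 (ii)]{CNP}.

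\subsection{Convergence results}
Under (H), the controls converge weakly to a solution of $(OCP)$, which we denote by $u_\infty$ (Proposition \ref{Pweak}). Set $\tau_n=\sum_{k<n}\lambda_k$. The \emph{averaged controls} are $\tau_n^{-1}\sum_{k<n}\lambda_ku_k$.

\begin{thm}\label{T1}
For a pair $(A,B)$ and either form of $(SFBP)$, the following are equivalent:
\begin{itemize}
\item[(i)] for all $C$, $g$, $\bar z$, $x_1$ and parameters such that {\rm(H)} holds, $(u_n)$ converges in measure;
\item[(ii)] $\rank B\le1$, or $AB=aB$ for some $a\in\R$.
\end{itemize}
If (ii) fails, then Theorem \ref{T3} applies to almost every row $C$.
\end{thm}

Each implication comes from a more precise statement. Say that $(A,B,C)$ has \emph{uniform degree} $r\ge1$ if $CA^iB=0$ for $i<r-1$ and
$$\ker CA^{r-1}B\subset\ker CA^iB\qquad\text{for all }i\ge0.$$

\begin{thm}\label{T2}
Assume that {\rm(H)} holds and that $(A,B,C)$ has a uniform degree. Then $u_n\to u_\infty$ in measure. If $U$ is compact, then $x_n\to Ju_\infty$ strongly.
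\end{thm}

\begin{thm}\label{T3}
Let $C$ be a row such that $CB$ and $CAB$ are linearly independent. Let $g=\delta_U$ with $U=\{u:|CBu|\le1\}$, and let $\kappa,\eps\in(0,1)$. There is a Lipschitz target $\bar z\in K\U$ with the following property. In either form of $(SFBP)$, and for all parameters satisfying {\rm(H)}, the sequence started from $x_1=0$ obeys
$$1-\eps\le\|u_n-u_\infty\|\le1+\eps,\qquad\|u_n-u_\infty\|_{L^1}\ge\frac16\qquad\text{for all }n\ge1.$$
In particular, no subsequence of $(u_n)$ converges in measure. Moreover, the averaged controls do not converge in measure.
\end{thm}

The set $U$ of Theorem \ref{T3} is an unbounded slab. To obtain chattering in a box, take controls $u=(a,v,w)\in\R^4\times\R^5\times\R$, states $(\eta,\zeta,z)\in\R^4\times\R\times\R^5$, the output $z$, and the dynamics
\begin{equation}\label{box}
\dot\eta=a,\qquad\dot\zeta=\tfrac15(v^0+\dots+v^4),\qquad\dot z^0=\zeta-w,\qquad\dot z^i=\eta^i+v^0-v^i\quad(1\le i\le4).
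\end{equation}

\begin{thm}\label{T4}
Consider system \eqref{box} with $g=\delta_U$ and $U=[-1,1]^{10}$. Let $\kappa,\eps\in(0,1)$. There is a Lipschitz target $\bar z\in K\U$ such that, in either form of $(SFBP)$ and for all parameters satisfying {\rm(H)}, the sequence started from $x_1=0$ obeys
$$\int_0^1\Big(|u_n(t)-u_\infty(t)|-\frac14\Big)^2dt\le\eps\qquad\text{for all }n\ge1.$$
No subsequence of $(u_n)$ converges in measure, and the averaged controls do not converge in measure.
\end{thm}

\subsection{Scope}
Theorem \ref{T1} ranges over all outputs and all polyhedra. We do not classify the individual triples $(A,B,C)$, nor the systems that can chatter with a compact control set. The targets in Theorems \ref{T3} and \ref{T4} are specially constructed, and nothing is claimed about typical ones.

\section{Comparison with classical and more recent results}\label{S3}

\subsection{The forward-backward algorithm}
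In optimal control, strong convergence results rely on an energy term, as in \cite{NW}, or on a growth condition at a bang-bang solution \cite{Dun,PV}. For the projected Landweber method, the criterion of \cite{Eic} asks that $I-\lambda K^*K$ be compact (see the survey \cite{CKR}), which never happens here. The results on iterative thresholding \cite{DDD,GRV} concern $\ell^1$ penalties on an orthonormal basis, and do not cover $L^1$ penalties on an interval. Theorem \ref{T2} assumes nothing about the solution, which may be nonunique, singular and merely measurable.

\subsection{Penalized algorithms}
Later work on penalty schemes gives rates together with weak convergence \cite{BCCH}, or brings in a Tikhonov term \cite{QPS}. Since $(A,B,I)$ always has uniform degree $1$, Theorem \ref{T2} shows that no such term is needed in the model of \cite[Section 4]{CNP} with constant coefficients.

\begin{cor}
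Let $C=I$, $U=[-1,1]^m$ and $g_0(u)=\alpha\sum_i|u^i|$ with $\alpha\ge0$. For all $A$, $B$ and $\bar z$, every sequence generated by $(SFBP)$ under {\rm(H)} converges strongly.
\end{cor}

\subsection{Backward algorithms}
Let $g=\delta_U$ and $f(u)=\frac12\|Ku-\bar z\|^2$. The proximal algorithm and the Douglas--Rachford algorithm read
$$x_{n+1}=\prox_{\lambda_n(f+\delta_\U)}(x_n),\leqno(PROX)$$
$$u_n=\Proj_\U x_n,\qquad s_n=\prox_{\lambda f}(2u_n-x_n),\qquad x_{n+1}=x_n+s_n-u_n.\leqno(DR)$$
The failures found in \cite{Gul} and \cite{BC} already occur in $(OCP)$.

\begin{cor}\label{Cback}
In Theorems \ref{T3} and \ref{T4}, the target can be chosen so that the following also holds. Let $0<\lambda,\lambda_n\le1/\kappa$ with $\sum\lambda_n=+\infty$, and let $x_1=0$. Then neither $(x_n)$ in $(PROX)$, nor $(x_n)$ or $(u_n)$ in $(DR)$, has a subsequence that converges in measure.
\end{cor}

\section{An illustration: a double integrator with two actuators}\label{S4}

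Consider
$$\min\ \frac12\int_0^1|y^2-\bar z|^2dt,\qquad\dot y^1=u^1,\quad\dot y^2=y^1+u^2,\quad|u^2|\le1,$$
where superscripts denote coordinates. If either actuator is removed, or if both states are tracked, the controls converge in measure by Theorem \ref{T2}. As the problem stands, $CB=(0,1)$ and $CAB=(1,0)$, so Theorem \ref{T3} applies.

Here is an informal picture of the proof. The perturbations of the control that leave the output unchanged are the pairs $(\eta',-\eta)$ with $\eta(0)=0$. Think of $\eta$ as a string with energy $\|\eta'\|^2$. A short interval on which the optimal $u^2$ is nearly saturated acts as a pin, which bounds the string from one side. The algorithm feels a pin later when the interval is shorter. The target can therefore encode an infinite list of pins, together with the order in which they act.

A pin that pushes where the string is close to zero dissipates almost no energy. Yet a succession of such pins can cut an arch of the string into many shorter arches. When this is repeated forever, $\eta$ tends to zero while its slope keeps its size.

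\section{Proofs}\label{S5}

One estimate serves both the positive and the negative results. Assume (H), let $u^*$ solve $(OCP)$, and set
$$x^*=Ju^*,\qquad\mu=-Q^*(Ku^*-\bar z),\qquad\xi^*=J^*\mu=-K^*(Ku^*-\bar z)\in\partial G(u^*).$$
The convex function $D(u)=G(u)-G(u^*)-\langle\xi^*,u-u^*\rangle$ is nonnegative. The cost of $u$ exceeds the optimal cost by $\frac12\|K(u-u^*)\|^2+D(u)$. Define
$$M_nx=(Qx,\sqrt{\beta_n}Mx),\qquad q_n=M_n(x_n-x^*)-(0,\mu/\sqrt{\beta_n}).$$

\begin{lem}\label{Lbasic}
There are $\xi_{n+1}\in\partial D(u_{n+1})$ such that
\begin{equation}\label{step}
x_{n+1}+\lambda_n\pi^*\xi_{n+1}=x_n-\lambda_nM_n^*q_n,
\end{equation}
and, for every control $v$,
\begin{multline}\label{basic}
\|x_{n+1}-Jv\|^2+2\lambda_n\langle\xi_{n+1},u_{n+1}-v\rangle+\lambda_n^2\|\xi_{n+1}\|^2+\frac\kappa2\lambda_n\|q_n\|^2\\
\le\|x_n-Jv\|^2+\frac2\kappa\lambda_n\Big(\|K(v-u^*)\|^2+\frac{\|\mu\|^2}{\beta_n}\Big).
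\end{multline}
\end{lem}

\begin{proof}
From $M^*\mu=\mu-\pi^*\xi^*$ we get $M_n^*q_n=Q^*(Qx_n-\bar z)+\beta_nM^*Mx_n+\pi^*\xi^*$. So \eqref{step} is the optimality condition of the proximal step. Subtract $Jv$ and take squared norms. The left side gives the first three terms of \eqref{basic}.

On the right, $\lambda_n\|M_n\|^2\le2-\kappa$, and $M_n(x_n-Jv)=q_n+s$ with $s=(K(u^*-v),\mu/\sqrt{\beta_n})$. The right side is therefore at most
$$\|x_n-Jv\|^2-\kappa\lambda_n\|q_n\|^2+2\lambda_n\|q_n\|\|s\|.$$
Young's inequality concludes.
\end{proof}

In the next proof, an earlier iterate is used as the test point, a device familiar from last-iterate estimates \cite{SZ}.

\begin{prop}\label{Pweak}
\begin{itemize}
\item[i)] The series $\sum\lambda_n\|q_n\|^2$ and $\sum\lambda_n\langle\xi_{n+1},u_{n+1}-u^*\rangle$ converge.
\item[ii)] There are indices $n'\le n$, tending to infinity with $n$, such that
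$$\tau_n\big(\|K(u_{n'}-u^*)\|^2+D(u_{n'})\big)\to0,\qquad\|x_n-Ju_{n'}\|\to0.$$
\item[iii)] The sequence $(x_n)$ converges weakly to $Ju_\infty$, where $u_\infty$ solves $(OCP)$.
\end{itemize}
\end{prop}

\begin{proof}
Take $v=u^*$ in \eqref{basic}, and note that $\langle\xi_{n+1},u_{n+1}-u^*\rangle\ge D(u_{n+1})\ge0$. This gives i) and the convergence of $\|x_n-x^*\|$. It also gives $\sum\lambda_n^2\|\xi_{n+1}\|^2<\infty$, whence $\sum\|x_{n+1}-x_n\|^2<\infty$ by \eqref{step}.

Next, $\|Mx_n\|^2\le2\|q_n\|^2+2\|\mu\|^2/\beta_n$ and $K(u_n-u^*)=Q(x_n-x^*)-QMx_n$. As $(\lambda_n)$ is bounded, it follows that
$$\sum\lambda_nV_{n+1}<\infty,\qquad\text{where }V_n=\|K(u_n-u^*)\|^2+\|Mx_n\|^2+D(u_n).$$
Let $n'$ minimize $V_k$ among the $k\le n$ with $\tau_k\ge\tau_n/2$. The weights $\lambda_{k-1}$ of these indices add up to at least $\tau_n/2$, so $\tau_nV_{n'}\to0$. Sum \eqref{basic} from $n'$ to $n-1$ with $v=u_{n'}$, using $\langle\xi_{k+1},u_{k+1}-v\rangle\ge-D(v)$:
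$$\|x_n-Ju_{n'}\|^2\le\Big(1+\frac2\kappa\tau_n\Big)V_{n'}+\frac2\kappa\|\mu\|^2\sum_{k\ge n'}\frac{\lambda_k}{\beta_k}\to0.$$
This is ii). By weak lower semicontinuity of the cost, every weak cluster point of $(x_n)$ has the form $Ju$ with $u$ optimal. Since $\|x_n-Ju\|$ converges for every optimal $u$, Opial's lemma \cite{Opi} gives iii).
\end{proof}

\subsection{Convergence in measure: proof of Theorem \ref{T2}}
We split the error into a sum of subgradients and an element of the range of $K^*$, as is done for projection methods in \cite{BB,BST}. The use of faces goes back to \cite{Vis}, and the last step is in the spirit of compensated compactness \cite{Mur}.

Choose $u^*=u_\infty$, and put $e_n=u_n-u^*$ and $\Gamma=CA^{r-1}B$. By Proposition \ref{Pweak} ii), it suffices to prove that $e_n\to0$ in measure along any sequence of indices $n\to\infty$ for which
\begin{equation}\label{good}
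\tau_n\big(\|Ke_n\|^2+D(u_n)\big)\to0.
\end{equation}
All limits below are taken along such a sequence. Let $w_n=\sum_{k<n}\lambda_kQ(x_k-x^*)$. For fixed $l\le n$ we have $\|w_n\|\le\|w_l\|+(\tau_n\sum_{k\ge l}\lambda_k\|q_k\|^2)^{1/2}$. Hence $\|w_n\|=o(\sqrt{\tau_n})$.

\begin{claim}\label{Cop}
There is $c>0$ with the following properties. For all $w$, the function $K^*w$ belongs to $H^r$, takes values in the range of $\Gamma^T$, and satisfies $\|(K^*w)^{(r)}\|\le c\|w\|$. For all $e$, the $r$-fold primitive $\varphi$ of $\Gamma e$ from $0$ satisfies $\|\varphi\|\le c\|Ke\|$.
\end{claim}

\begin{proof}
The operator $K$ is convolution with $k(t)=Ce^{tA}B$. We have $k^{(i)}(0)=0$ for $i<r-1$ and $k^{(r-1)}(0)=\Gamma$. The kernel inclusion gives $k=k\Gamma^\dagger\Gamma$, where $\Gamma^\dagger$ is the pseudoinverse. The first assertion follows from $K^*w(t)=\int_t^1k(s-t)^Tw(s)\,ds$.

Integrating by parts $r$ times gives $Ke=\varphi+(k^{(r)}\Gamma^\dagger)*\varphi$. Gronwall's lemma yields the second assertion.
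\end{proof}

\begin{claim}\label{Cface}
Up to a null set, $(0,1)$ is a finite union of measurable sets $E$, each carrying an orthogonal projector $P$ of $\R^m$ such that, in measure on $E$, the sequence $(I-P)e_n$ tends to $0$ and the sequence $e_n+PK^*w_n$ converges.
\end{claim}

\begin{proof}
Partition $(0,1)$ according to the constraints of $U$ and the affine pieces of $g_0$ that are active at $u^*(t)$. On one of the resulting sets $E$, let $P$ project onto the subspace orthogonal to the normals of the active constraints and to the differences of gradients of the active pieces. Let $D_t\ge0$ be the integrand of $D$.

If $a$ is the outer normal of an active constraint, then $a\cdot e_n\le0$ on $E$. Weak convergence forces $a\cdot e_n\to0$ in $L^1(E)$. If $\ell$ is an active piece, then on $E$
$$0\le g_0(u_n)-\ell(u_n)=D_t(u_n)+(\xi^*-\nabla\ell)\cdot e_n.$$
The integral over $E$ tends to $0$ by \eqref{good} and weak convergence. Taking differences, $(\nabla\ell-\nabla\ell')\cdot e_n\to0$ in $L^1(E)$ for any two active pieces. Hence $(I-P)e_n\to0$ in $L^1(E)$.

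For almost every $t\in E$ there is $\delta(t)>0$ such that $g$ is finite and affine on the set $\{u^*(t)+v:v=Pv,\ |v|\le\delta(t)\}$. Then $D_t$ vanishes on this set. Since $\xi_k(t)\in\partial D_t(u_k(t))$, the subgradient inequality gives
$$\delta(t)\,|P\xi_k(t)|\le\xi_k(t)\cdot e_k(t).$$
The right side is nonnegative almost everywhere in $(0,1)$. By Proposition \ref{Pweak} i), the series $\sum\lambda_kP\xi_{k+1}$ therefore converges almost everywhere on $E$. Finally, apply $J^*$ to \eqref{step} and sum:
$$J^*(x_n-x^*)+K^*w_n=J^*(x_1-x^*)-\sum_{k<n}\lambda_k\xi_{k+1}.$$
The operator $J^*-\pi$ is compact, so $J^*(x_n-x^*)-e_n\to0$ in norm. It remains to apply $P$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}, completed.}
Fix $E$ and $P$. By exhaustion we may assume $\sup E<1$. Let $h_n=\tau_n^{-1/(2r)}$ and, for $s\in(0,1)$,
$$\Delta_{n,s}f(t)=\sum_{i=0}^r(-1)^i\binom ri f(t+ish_n).$$
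Claim \ref{Cop} gives $\|\Delta_{n,s}K^*w_n\|_{L^2(E)}\le ch_n^r\|w_n\|\to0$.

Translations are continuous for convergence in measure. Applying this to $1_E$ and to the limit in Claim \ref{Cface}, we see that $\Delta_{n,s}(e_n+PK^*w_n)\to0$ in measure on $E$. Therefore $\Delta_{n,s}e_n\to0$ in measure on $E$. These functions are bounded in $L^2$ uniformly in $n$ and $s$, so the convergence holds in $L^1(E)$.

Take $\psi\in C_c^\infty(0,1)$ with integral $1$. By dominated convergence, $\int\psi(s)\Delta_{n,s}\Gamma e_n\,ds\to0$ in $L^1(E)$. Let $\varphi_n$ be the $r$-fold primitive of $\Gamma e_n$. For $i\ge1$,
$$\int\psi(s)\Gamma e_n(t+ish_n)\,ds=(-ih_n)^{-r}\int\psi^{(r)}(s)\varphi_n(t+ish_n)\,ds.$$
This tends to $0$ in $L^2(E)$, by Claim \ref{Cop} and \eqref{good}. Only the term $i=0$ is left, so $\Gamma e_n\to0$ in $L^1(E)$.

By Claim \ref{Cface}, $\Gamma Pe_n\to0$ in measure on $E$. So the component of $e_n$ orthogonal to $\ker\Gamma P$ tends to $0$. The function $PK^*w_n$ takes values in the range of $P\Gamma^T$, which is $(\ker\Gamma P)^\perp$. By Claim \ref{Cface} again, the component of $e_n$ in $\ker\Gamma P$ converges in measure. Thus $e_n$ converges in measure on $E$, necessarily to its weak limit $0$.

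If $U$ is compact, the controls are uniformly bounded for $n\ge2$ and converge in $L^2$. Proposition \ref{Pweak} ii) then gives $x_n\to Ju_\infty$.\qed

\subsection{A criterion for chattering}
From now until Subsection \ref{Slast}, $g=\delta_U$ with $0\in U$, and $\bar z\in K\U$. As in \cite{Bai,Hun}, we lead the iterates along a weakly null path with square-summable steps, each step acting on a much longer time scale than the previous one. What has to be shown here is that changing the target alone can do this.

We first isolate the only property of the algorithms that is used. Given $\vartheta\in(0,1)$, call $(x_n)$ a \emph{$\vartheta$-sequence} if $x_1=0$ and there are $\hat u_n\in\U$ and $\lambda_n\in(0,1/\vartheta]$, with $\sum\lambda_n=\infty$, such that
\begin{equation}\label{fejer}
\|x_{n+1}-Jv\|^2+\vartheta\lambda_nR_n^2\le\|x_n-Jv\|^2+\frac{\lambda_n}\vartheta\|Kv-\bar z\|^2\qquad\text{for all }v\in\U.
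\end{equation}
Here $R_n^2=\|K\hat u_n-\bar z\|^2+\|x_n-J\hat u_n\|^2$, and $J$ is that of either form.

\begin{lem}\label{Lalg}
There is $\vartheta$, depending only on $\kappa,A,B,C$, such that $(SFBP)$ under {\rm(H)} and the algorithms of Corollary \ref{Cback} generate $\vartheta$-sequences from $x_1=0$.
\end{lem}

\begin{proof}
For $(SFBP)$ take $\hat u_n=u_n$. Since $\bar z\in K\U$, we have $\mu=0$ and $D=\delta_\U$. Hence $\langle\xi_{n+1},u_{n+1}-v\rangle\ge0$ and $R_n^2\le(2+\|Q\|^2)\|q_n\|^2$. So \eqref{basic} gives \eqref{fejer}.

For $(PROX)$ take $J=I$ and $\hat u_n=x_{n+1}$. The subgradient inequality gives
$$\|x_{n+1}-v\|^2+\|x_{n+1}-x_n\|^2+2\lambda_nf(x_{n+1})\le\|x_n-v\|^2+2\lambda_nf(v).$$

For $(DR)$ take $J=I$, $\hat u_n=u_n$ and $\lambda_n=\lambda$. The points $a=2u_n-x_n$ and $b=2s_n-a$ satisfy $\|a-v\|\le\|x_n-v\|$ and $\|b-v\|^2\le\|a-v\|^2-4\lambda(f(s_n)-f(v))$. As $x_{n+1}=(x_n+b)/2$, we get
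$$\|x_{n+1}-v\|^2+\|s_n-u_n\|^2+2\lambda f(s_n)\le\|x_n-v\|^2+2\lambda f(v).$$
Finally, $x_n-u_n=u_n-s_n-\lambda\nabla f(s_n)$. So $R_n^2$ is bounded by a fixed multiple of $\|s_n-u_n\|^2+f(s_n)$.
\end{proof}

A \emph{$\delta$-cascade} consists of the following objects:
\begin{itemize}
\item controls $p_j$ for $j\ge0$, with $\|p_j\|\le2$ and $p_j\rightharpoonup0$;
\item numbers $\delta_j>0$ with $\sum\delta_j\le\delta$;
\item a control $\bar u_{-1}\in\U$ with $\|\bar u_{-1}+p_0\|\le\delta$;
\item a rule that produces $\bar u_0,\bar u_1,\dots\in\U$ in succession, with $\|\bar u_j-\bar u_{j-1}\|$ below any positive tolerance prescribed once $\bar u_{j-1}$ is known.
\end{itemize}
With $\Sigma_j=\{e\in\ker K:\bar u_j+e\in\U\}$, we require, whatever the tolerances:
\begin{itemize}
\item[(C1)] $\|p_{j+1}-p_j\|^2+\|S(p_{j+1}-p_j)\|\le\delta_j$;
\item[(C2)] $\dist(p_j,\Sigma_j)\le\delta_j$;
\item[(C3)] $\langle e-p_j,p_{j+1}-p_j\rangle\ge-\delta_j$ for all $e\in\Sigma_j$ with $\|e\|\le5$.
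\end{itemize}

\begin{prop}\label{Pcasc}
Let $\vartheta,\eps\in(0,1)$, and take a $\delta$-cascade with $\delta$ small enough in terms of $\eps$ and $\|S\|$. The tolerances can be chosen so that $\bar u_j\to\bar u\in\U$ and, for the target $\bar z=K\bar u$, every $\vartheta$-sequence has the following property. There are indices $1=n_{-1}<n_0<n_1<\dots$, with $\tau_{n_{j-1}}/\tau_{n_j}\to0$, such that
$$\|x_n-J(\bar u+p_j)\|\le\eps\qquad\text{for }n_{j-1}\le n\le n_j.$$
\end{prop}

\begin{proof}
Assume $\delta\le1$, and write $d_j=p_{j+1}-p_j$.

\emph{Choice of the target.} Once $\bar u_j$ is known, there is $\rho_j\in(0,\delta_j]$ such that
\begin{equation}\label{robust}
u\in\U,\quad\|u-\bar u_j\|\le5,\quad\|K(u-\bar u_j)\|\le2\rho_j\quad\Longrightarrow\quad\langle u-\bar u_j-p_j,d_j\rangle\ge-2\delta_j.
\end{equation}
Otherwise a weak limit of counterexamples would violate (C3). With $T_{-1}=1$, choose $T_j\ge(j+3)T_{j-1}$ such that
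$$(\vartheta T_j-1)\rho_j^2>16(1+\|S\|^2).$$
Then make all later tolerances so small that the limit $\bar u$ exists and
$$\|\bar u-\bar u_j\|\le\delta_j,\qquad\|K(\bar u-\bar u_j)\|\le\rho_j,\qquad2T_j\|K(\bar u-\bar u_j)\|^2\le\vartheta\delta_j.$$
Arrange likewise that $\|\bar u-\bar u_{-1}\|\le\delta$. Each tolerance is subject to finitely many conditions, so this is possible.

\emph{Choice of the indices.} We have $\|\bar u\|\le4$. Hence \eqref{fejer} with $v=\bar u$ gives $\vartheta\sum\lambda_nR_n^2\le16(1+\|S\|^2)$. The weights $\lambda_n$ of the indices with $T_j\le\tau_n\le2T_j$ add up to at least $T_j-1/\vartheta$. One of these indices, which we call $n_j$, therefore satisfies $R_{n_j}\le\rho_j$. Note that $\tau_{n_{j-1}}/\tau_{n_j}\le2/(j+3)$.

\emph{Induction.} Put $X_j=J(\bar u+p_j)$ and $a_j=\|x_{n_{j-1}}-X_j\|^2$, so that $a_0\le4\|J\|^2\delta^2$. The constants $c_1,c_2,c_3$ below depend only on $\|S\|$.

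By (C2), there is $v_j\in\bar u_j+\Sigma_j\subset\U$ with $\|Jv_j-X_j\|\le2\|J\|\delta_j$. It satisfies $Kv_j-\bar z=K(\bar u_j-\bar u)$. By \eqref{fejer}, the quantity $\|x_n-Jv_j\|^2$ increases by at most $\delta_j$ between $n_{j-1}$ and $n_j$. Consequently, if $a_j\le1$, then
\begin{equation}\label{phase}
\|x_n-X_j\|^2\le a_j+c_1\delta_j\qquad\text{for }n_{j-1}\le n\le n_j.
\end{equation}
Suppose that $a_j+c_1\delta_j\le1$. Let $n=n_j$ and $e=\hat u_n-\bar u-p_j$. Then $\|e\|\le\|Je\|\le1+\rho_j\le2$, so \eqref{robust} applies to $u=\hat u_n$. It gives $\langle e,d_j\rangle\ge-3\delta_j$. Using (C1),
$$\langle x_n-X_j,Jd_j\rangle\ge\langle e,d_j\rangle-\|Se\|\|Sd_j\|-\rho_j\|Jd_j\|\ge-c_2\delta_j.$$
Since $X_{j+1}=X_j+Jd_j$ and $\|Jd_j\|^2\le\delta_j$, we obtain $a_{j+1}\le a_j+c_3\delta_j$ with $c_3=c_1+2c_2+1$. If $4\|J\|^2\delta^2+c_3\delta\le\eps^2$, the induction never stops, and the right side of \eqref{phase} is at most $\eps^2$.
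\end{proof}

We record the consequences. Since $p_j\rightharpoonup0$, every weak cluster point $u_\infty$ of $(\pi x_n)$ satisfies $\|u_\infty-\bar u\|\le\eps$. Thus
\begin{equation}\label{shadow}
\|\pi x_n-u_\infty-p_j\|\le2\eps\qquad\text{for }n_{j-1}\le n\le n_j.
\end{equation}
For large $j$, the averaged control of index $n_j$ obeys the same estimate with $3\eps$. Suppose now that $\inf_j\|p_j\|_{L^1}>3\eps$. Then no subsequence of $(\pi x_n)$ converges in measure. The averaged controls of $(SFBP)$, which tend weakly to $u_\infty$, do not converge in measure either. In $(DR)$ we also have $x_n-u_n\to0$, by \eqref{fejer} with $v=\bar u$.

In view of Lemma \ref{Lalg}, Theorems \ref{T3} and \ref{T4} and Corollary \ref{Cback} are thus reduced to the construction of suitable $\delta$-cascades with $\delta$ arbitrarily small.

\subsection{Cutting a string into arches}

\begin{lem}\label{Lstring}
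For every $\epsilon\in(0,1)$ there are piecewise affine functions $\eta_j\in H_0^1(0,1)$, $j\ge0$, such that, with $\Delta_j=\eta_{j+1}-\eta_j$:
\begin{itemize}
\item[i)] $\|\eta_j\|_\infty\le\epsilon$ and $\|\eta_j\|_\infty\to0$;
\item[ii)] $1-\epsilon\le\|\eta_j'\|\le1$ and $\|\eta_j'\|_{L^1}\ge(1-\epsilon)^3/5$;
\item[iii)] $\sum\|\Delta_j\|_\infty\le\epsilon$ and $\sum\|\Delta_j'\|^2\le2\epsilon$;
\item[iv)] there are a finite set $Z_j\subset[0,1]$ and numbers $m_j(t)\ne0$ such that
$$\langle\eta',\Delta_j'\rangle=\sum_{t\in Z_j}m_j(t)\eta(t)\qquad\text{for all }\eta\in H^1(0,1),$$
and $m_j(t)(\eta_l(t)-\eta_j(t))\ge0$ for all $t\in Z_j$ and $l\ge j$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Arches.} Take an interval of length $H$. Call one endpoint its root, and let $s$ be the distance to the root. The \emph{arch of density $\sigma$}, where $0\le\sigma\le1$, is
$$\phi(s)=s\int_s^H\frac{\sigma(r)}r\,dr.$$
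It vanishes at both ends, $0\le\phi\le H$, and $\phi'=\phi/s-\sigma$. Hence $|\phi'|\le\max\{1,\log(H/s)\}$ and $\sigma^2=\phi'^2-(\phi^2/s)'$. It follows that
\begin{equation}\label{hardy}
\int_0^H\phi'^2=\int_0^H\sigma^2,\qquad\int_0^H\phi'^4\le25H.
\end{equation}
The first identity is the classical isometry associated with Hardy's averaging operator \cite{BHS}.

Choose lengths $H_k$ such that $1/H_0$ and $N_k=H_k/H_{k+1}$ are integers at least $2$, with
$$\sum_kH_k\le\epsilon,\qquad2\sum_k\frac{1+\log N_k}{N_k}\le\epsilon.$$
A function is \emph{of generation $k$} if it is an arch, up to sign, between consecutive multiples of $H_k$, and is affine between consecutive multiples of $H_{k+1}$. Its \emph{mass} is the integral of the densities over $(0,1)$.

An arch is affine wherever $\sigma$ is proportional to $1/s$. So we may take $\eta_0$ of generation $0$, with density $(\nu-1)H_1/s$ for $(\nu-1)H_1<s<\nu H_1$. Its mass is at least $1-(1+\log N_0)/N_0$.

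\emph{The sweep from generation $k$ to generation $k+1$.} The following steps are performed simultaneously on all intervals of length $H=H_k$, and each step produces the next $\eta_j$. After a translation, a reflection and a change of sign, the interval is $[0,H]$ and the function is
$$(H-t)\psi(t),\qquad\psi(t)=\int_0^t\frac{\sigma(r)}{H-r}\,dr,$$
with $\sigma$ now written as a function of position. Let $h=H_{k+2}$, $N=N_{k+1}$, $L=H/h$ and $t_i=ih$. Let $f_i$ be the largest multiple of $Nh=H_{k+1}$ strictly below $t_i$. At step $i=1,\dots,L-1$, subtract the tent function with feet $f_i$ and $H$, apex $t_i$, and height
$$\alpha_i=(H-t_i)\big(\psi(t_i)-\psi(t_{i-1})\big)=\int_{t_{i-1}}^{t_i}\frac{H-t_i}{H-r}\,\sigma(r)\,dr\in[0,h].$$
Put $\alpha_L=0$. The function stays affine on every cell $[t_{i-1},t_i]$.

After step $i$, the function equals $(H-t)(\psi(t)-\psi(t_i))$ on $[t_i,H]$, which is again an arch. In particular, step $i$ lowers the value at $t_i$ from $\alpha_i$ to $0$.

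To describe the part to the left of $t_i$, take a multiple $t_p$ of $Nh$. Suppose that steps $p+1,\dots,p+\bar\nu$ of the block starting at $t_p$ have been performed, where $\bar\nu\le N$. The value at $t_{p+\nu}$ is then
$$-\nu h\sum_{\nu<\nu'\le\bar\nu}\frac{\alpha_{p+\nu'}}{\nu'h}\qquad(0\le\nu\le\bar\nu).$$
Steps in later blocks do not change these values. They are the nodal values of minus the arch on $[t_p,t_{p+\bar\nu}]$ with root $t_p$ and density
$$\tilde\sigma(s)=\frac{(\nu-1)\alpha_{p+\nu}}s\in[0,1]\qquad\text{for }(\nu-1)h<s<\nu h.$$
Indeed, for $\nu\ge2$ the integral of $\tilde\sigma(s)/s$ over that cell is $\alpha_{p+\nu}/(\nu h)$. Both functions are affine on cells, so they coincide. After step $L-1$ the function vanishes on the last cell, in agreement with $\alpha_L=0$.

Thus every $\eta_j$ of the sweep is a concatenation of signed arches of length at most $H_k$, and the sweep ends in generation $k+1$. This proves i). The sweep contributes at most $Lh=H_k$ to $\sum\|\Delta_j\|_\infty$.

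\emph{Energy.} On cell $i=p+\nu$, we have
$$\int\tilde\sigma\ge\alpha_i-\frac h\nu,\qquad\alpha_i\ge\int_{t_{i-1}}^{t_i}\sigma-\frac h{L-i+1}.$$
So the sweep lowers the mass by at most $(1+\log N)/N+(1+\log L)/L\le2(1+\log N)/N$. Every generation therefore has mass at least $1-\epsilon$. By \eqref{hardy} and the Cauchy--Schwarz inequality, $1-\epsilon\le\|\eta_j'\|\le1$ at every generation.

The function $\eta_{j+1}$ vanishes at the feet and apexes of the tents forming $\Delta_j$. Hence $\langle\eta_{j+1}',\Delta_j'\rangle=0$, and
$$\|\eta_j'\|^2-\|\eta_{j+1}'\|^2=\|\Delta_j'\|^2.$$
This gives iii), and the bounds on $\|\eta_j'\|$ for all $j$. H\"older's inequality and \eqref{hardy} give $\|\eta_j'\|_{L^1}\ge\|\eta_j'\|^3/\|\eta_j'\|_{L^4}^2\ge(1-\epsilon)^3/5$.

\emph{Signs.} Integration by parts gives the formula in iv), with $Z_j$ contained in the set of feet and apexes. At a foot, $\eta_j$ and all later functions vanish. At an apex $t_i$, in the normalization above, the coefficient is nonpositive and $\eta_j(t_i)=\alpha_i\ge0$. During the rest of the sweep, the value at $t_i$ is nonpositive. In the next sweep, $t_i$ is an endpoint of a block, so its value rises to $0$ and then stays there forever. This proves iv).
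\end{proof}

\subsection{Scalar outputs: proof of Theorem \ref{T3}}
In this subsection, $c$ denotes constants that depend only on $A,B,C$.

\emph{The kernel as a string.} Let $b=(CB)^T$. By independence, we can write $(CAB)^T=\gamma a+\gamma'b$ with $|a|=1$, $a\cdot b=0$ and $\gamma>0$. A control $e$ belongs to $\ker K$ if, and only if, $b\cdot e+CASe=0$. For such $e$, put $\eta_e=\gamma^{-1}CASe$. Differentiating, we find
\begin{equation}\label{ker}
\eta_e(0)=0,\qquad b\cdot e=-\gamma\eta_e,\qquad\eta_e'=a\cdot e+\Theta Se,
\end{equation}
where $\Theta=\gamma^{-1}(CA^2-\gamma'CA)$.

Conversely, let $\eta\in H_0^1$ and $F=-a\Theta-|b|^{-2}bCA$. Solve $\dot y=(A+BF)y+Ba\eta'$ with $y(0)=0$, and set $\Lambda\eta=\eta'a+Fy$. Then $S\Lambda\eta=y$ and $b\cdot\Lambda\eta=-CAy$. So $\Lambda\eta\in\ker K$, and \eqref{ker} gives $\eta_{\Lambda\eta}=\eta$. An integration by parts in the variation of constants formula yields
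\begin{equation}\label{lift}
\|S\Lambda\eta\|_\infty+\|\Lambda\eta-\eta'a\|_\infty\le c\|\eta\|_\infty.
\end{equation}
For $e\in\ker K$ and $\Delta\in H_0^1$, we have $|\langle\Theta Se,\Delta'\rangle|=|\langle(\Theta Se)',\Delta\rangle|\le c\|e\|\|\Delta\|_\infty$. With \eqref{ker} and \eqref{lift}, this gives
\begin{equation}\label{metric}
|\langle e,\Lambda\Delta\rangle-\langle\eta_e',\Delta'\rangle|\le c\|e\|\|\Delta\|_\infty.
\end{equation}

\emph{The cascade.} Take $(\eta_j)$ from Lemma \ref{Lstring}, with $\epsilon$ small and $3\gamma\epsilon\le1$. Set $p_j=\Lambda\eta_j$ and $\bar u_{-1}=-\eta_0'a$. By \eqref{lift}, we have $\|p_j\|\le2$, $p_j\rightharpoonup0$ and $\|\bar u_{-1}+p_0\|\le c\epsilon$. Choose $\epsilon_j\in(0,\epsilon]$ with $\epsilon_j\sum_{t\in Z_j}|m_j(t)|\le2^{-j}\epsilon$.

We obtain $\bar u_j$ by overwriting $\bar u_{j-1}$ on disjoint intervals $(t-\ell,t)\subset(0,1)$, one for each $t\in Z_j\setminus\{0\}$, with $\ell\le\epsilon_j^2$. The new value is
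$$\bar u_j=\big(s(1-\gamma\epsilon_j)+\gamma\eta_j(t)\big)\frac b{|b|^2},\qquad s=\operatorname{sign}m_j(t).$$
Any tolerance is met by taking $\ell$ small. Letting $l\to\infty$ in Lemma \ref{Lstring} iv) gives $s\eta_j(t)\le0$, so $\bar u_j\in\U$. For $e\in\ker K$, we have on this interval
\begin{equation}\label{pin}
s\,b\cdot(\bar u_j+e)=1-\gamma\big[\epsilon_j+s(\eta_e-\eta_j(t))\big].
\end{equation}

We claim that $p_l\in\Sigma_l$, which gives (C2). Where $\bar u_{-1}$ has not been overwritten, $|b\cdot(\bar u_l+p_l)|=\gamma|\eta_l|\le1$. Elsewhere, let $j\le l$ be the last step that wrote there, and use \eqref{pin} with $e=p_l$. We have $s(\eta_l(t)-\eta_j(t))\ge0$, and $\eta_l$ varies by at most $\sqrt\ell\le\epsilon_j$ on the interval. So the bracket lies in $[0,3\epsilon]$, and the claim follows.

Now let $e\in\Sigma_j$. The bracket in \eqref{pin} is nonnegative on $(t-\ell,t)$, hence at $t$ by continuity. Also $\eta_e(0)=\eta_j(0)$. By Lemma \ref{Lstring} iv),
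$$\langle\eta_e'-\eta_j',\Delta_j'\rangle\ge-2^{-j}\epsilon.$$
Set $\delta_j=c(\|\Delta_j'\|^2+\|\Delta_j\|_\infty+2^{-j}\epsilon)$ with $c$ large. Then (C3) follows from \eqref{metric} applied to $e-p_j$, and (C1) follows from \eqref{lift}. We have built a $\delta$-cascade with $\delta=O(\epsilon)$.

As $\epsilon\to0$, Lemma \ref{Lstring} ii) and \eqref{lift} give $\|p_j\|=1+O(\epsilon)$ and $\|p_j\|_{L^1}\ge\frac15-O(\epsilon)$, uniformly in $j$. So \eqref{shadow}, with its $\eps$ taken small enough, gives the estimates of the theorem. The controls $\bar u_j$ are uniformly bounded, so $\bar u\in L^\infty$ and $K\bar u$ is Lipschitz.\qed

\subsection{Bounded controls: proof of Theorem \ref{T4}}
The slopes of the arches are not uniformly bounded. We replace them by circular waves, as in Nash's twist \cite{Nas}. This requires pins acting in arbitrary directions of $\R^4$, and the variable $\zeta$ serves to produce them from a box. By homogeneity, we may work with $U=[-4,4]^{10}$ and divide by $4$ at the end.

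Let $b^0=-\frac15(1,1,1,1)$, and let $b^i$ be $b^0$ plus the $i$-th basis vector of $\R^4$. The kernel of $K$ for system \eqref{box} consists of the controls
$$e(\eta,\zeta)=\big(\eta',\ (\zeta'+b^i\cdot\eta)_{0\le i\le4},\ \zeta\big),\qquad\eta,\zeta\in H^1,\quad\eta(0)=0,\quad\zeta(0)=0.$$
The five vectors $b^i$ have norm at most $1$, span $\R^4$ and add up to zero. Their convex hull thus contains a ball of radius $1/c_0$ about the origin, for some $c_0\ge1$.

\begin{claim}\label{Cpin}
Let $t\in(0,1)$, $\xi\in\R^4\setminus\{0\}$ and $\varrho>0$, and put $s=\min\{1,\varrho/(c_0|\xi|)\}$. For every small $\ell>0$ there is a function $(\bar v,\bar w):[t-3\ell,t]\to[-4,4]^6$, called a pin, with the properties below. Call $(\eta,\zeta)$ compatible if adding the last six components of $e(\eta,\zeta)$ to the pin keeps it in $[-4,4]^6$.
\begin{itemize}
\item[a)] If $(\eta,\zeta)$ is compatible and $\|\eta'\|\le5$, then $\xi\cdot\eta(t)\ge-3\varrho$.
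\item[b)] If $|\eta|\le1$, $|\eta'|\le2$ and $\xi\cdot\eta(t)\ge-\varrho$, then $(\eta,\zeta)$ is compatible for some $\zeta$ supported in $[t-3\ell,t]$ with $|\zeta'|\le2|\eta(t)|$.
\item[c)] If $|\eta|\le s$, then $(\eta,0)$ is compatible.
\end{itemize}
\end{claim}

\begin{proof}
Write $\bar b=\xi/(c_0|\xi|)$ as a convex combination $\sum\alpha_ib^i$, and let $5\sqrt{3\ell}\le s$. Set $\bar w=-4$ on the first third of the interval and $\bar w=4$ on the last third. Cut the middle third into intervals $I_i$ of length $\alpha_i\ell$, and set $\bar v^i=-4+2s$ on $I_i$. All other values are $0$. Part c) is immediate.

For a compatible pair, $\zeta(t-2\ell)\ge0\ge\zeta(t-\ell)$, and $\zeta'+b^i\cdot\eta\ge-2s$ on $I_i$. Integrating over the middle third gives $\bar b\cdot\eta(t)\ge-2s-5\sqrt{3\ell}\ge-3s$. This proves a).

Under the hypotheses of b), we have $\bar b\cdot\eta(t)\ge-s$. Take $\zeta'=(\bar b-b^i)\cdot\eta(t)$ on $I_i$, and $\zeta'=0$ elsewhere. Its integral is zero, so $\zeta$ vanishes outside the middle third. On $I_i$ we get $\zeta'+b^i\cdot\eta\ge-s-6\ell\ge-2s$. The remaining bounds hold because the last six components of $e(\eta,\zeta)$ are at most $3$ in absolute value.
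\end{proof}

\emph{The waves.} Given a small $\epsilon>0$, choose integers $N_k$ and increasing frequencies $\omega_k>1$ with
\begin{equation}\label{freq}
\sum_{k\ge0}\Big(\frac1{N_k}+\frac{N_k}{\sqrt{\omega_k}}+\frac{\omega_k}{\omega_{k+1}}\Big)\le\epsilon.
\end{equation}
Let $W_k(t)=\omega_k^{-1}(\cos\omega_kt,\sin\omega_kt)$, placed in the first factor of $\R^2\times\R^2$ for even $k$, and in the second for odd $k$. With $\theta_k=\pi/(2N_k)$, \emph{stage $k$} consists of the functions
$$\cos(i\theta_k)W_k+\sin(i\theta_k)W_{k+1},\qquad0\le i<N_k.$$
List all of them in order as $\eta_0,\eta_1,\dots$. Put $\Delta_j=\eta_{j+1}-\eta_j$, $p_j=(\eta_j',0,0)$ and $\bar u_{-1}=-p_0$. Then $|p_j(t)|=1$ for all $t$, and $p_j\rightharpoonup0$.

If $\eta_j$ is term $i$ of stage $k$, and $\varphi=(i+\frac12)\theta_k$, then
$$\Delta_j=2\sin(\theta_k/2)\,(-\sin\varphi\,W_k+\cos\varphi\,W_{k+1}).$$
Hence $|\eta_j|\le1/\omega_k$, $|\Delta_j|\le\theta_k/\omega_k$, $|\Delta_j'|\le\theta_k$, $|\Delta_j''|\le\theta_k\omega_{k+1}$ and $\eta_j'\cdot\Delta_j'\le0$. Set
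$$\varrho_k=\theta_k^2+c_0\theta_k\Big(\frac1{\omega_k}+\frac{\omega_{k+1}}{\omega_{k+2}}\Big).$$
For all $l\ge j$ and all $t$, we have
\begin{equation}\label{future}
-\Delta_j''(t)\cdot\eta_l(t)\ge-\varrho_k,\qquad\Delta_j'(1)\cdot\eta_l(t)\ge-\varrho_k.
\end{equation}
The second inequality follows from the bounds above. For the first, suppose that $\eta_l$ is term $i'\ge i$ of stage $k$. The product is then $2\sin(\theta_k/2)\sin(i'\theta_k-\varphi)\ge-\theta_k^2$. In later stages, $\eta_l$ is a nonnegative multiple of $W_{k+1}$ plus a remainder of size at most $1/\omega_{k+2}$, and $-\Delta_j''\cdot W_{k+1}\ge0$.

\emph{The pins.} Let $j$ be in stage $k$, and consider all $\eta$ with $\eta(0)=0$ and $\|\eta'\|\le5$. Integrating by parts on $(1/\omega_k,1)$,
$$\langle\eta',\Delta_j'\rangle\ge-\int_{1/\omega_k}^1\Delta_j''\cdot\eta\,dt+\Delta_j'(1)\cdot\eta(1)-\frac{10\theta_k}{\sqrt{\omega_k}}.$$
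These functions $\eta$ are uniformly bounded and equicontinuous, so Riemann sums approximate the integral uniformly. We thus find finitely many points $t_\nu$ and a point $t_*$ in $(1/\omega_k,1)$, and weights $\gamma_\nu>0$ with $\sum\gamma_\nu\le1$, such that for all these $\eta$
\begin{equation}\label{riem}
\langle\eta',\Delta_j'\rangle\ge-\sum_\nu\gamma_\nu\Delta_j''(t_\nu)\cdot\eta(t_\nu)+\Delta_j'(1)\cdot\eta(t_*)-\frac{11\theta_k}{\sqrt{\omega_k}}.
\end{equation}
Fix the points in advance for all $j$, and take them all distinct.

To obtain $\bar u_j$, overwrite the last six components of $\bar u_{j-1}$ with the pins of Claim \ref{Cpin} for the triples $(t_\nu,-\Delta_j''(t_\nu),\varrho_k)$ and $(t_*,\Delta_j'(1),\varrho_k)$. All of them have $s\ge1/\omega_{k+2}$. Take $\ell$ small enough to meet the tolerance. Take also $3\ell$ smaller than all distances between the points of stages $k-1$, $k$ and $k+1$. Pins of equal or consecutive stages then occupy disjoint intervals.

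\emph{Verification.} Set $\delta_j=c(\varrho_k+\omega_k^{-1/2})$ for $j$ in stage $k$, with $c$ a large absolute constant. Then $\sum\delta_j=O(\epsilon)$ by \eqref{freq}, and (C1) follows from the bounds on $\Delta_j$ and $\Delta_j'$. If $e(\eta,\zeta)\in\Sigma_j$ has norm at most $5$, then Claim \ref{Cpin} a) and \eqref{riem} give
$$\langle e(\eta,\zeta)-p_j,p_{j+1}-p_j\rangle\ge\langle\eta',\Delta_j'\rangle\ge-6\varrho_k-\frac{11\theta_k}{\sqrt{\omega_k}}.$$
This is (C3).

For (C2), let $l$ be in stage $k$, and put $\tilde\eta(t)=\min\{1,\omega_kt\}\eta_l(t)$. Then $\tilde\eta(0)=0$, $|\tilde\eta|\le1/\omega_k$ and $|\tilde\eta'|\le2$. Moreover, $\tilde\eta=\eta_l$ at the points of all pins of index $j\le l$. For those pins that belong to stage $k-1$ or $k$, \eqref{future} allows us to apply Claim \ref{Cpin} b). Let $\zeta$ be the sum of the resulting functions, whose supports are disjoint.

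The pair $(\tilde\eta,\zeta)$ is compatible with these pins. Outside their intervals, $\zeta=0$, and the last six components of $\bar u_l$ are either zero or given by a pin of stage at most $k-2$. Such a pin has $s\ge1/\omega_k$, so Claim \ref{Cpin} c) applies. For the first four components, we have $|\tilde\eta'-\eta_0'|\le3$. Hence $e(\tilde\eta,\zeta)\in\Sigma_l$. Its distance to $p_l$ is $O(\omega_k^{-1/2})$, which is (C2).

We have built a $\delta$-cascade with $\delta=O(\epsilon)$ and $|p_j|\equiv1$. The theorem follows from \eqref{shadow}, after division by $4$. The target is Lipschitz because $\bar u$ is bounded.\qed

\subsection{The classification: proof of Theorem \ref{T1}}\label{Slast}
Assume (ii), and fix $C$. If $AB=aB$, then $CA^iB=a^iCB$, and the triple has uniform degree $1$. If $\rank B\le1$, then every nonzero $CA^iB$ has kernel $\ker B$, and the triple again has a uniform degree. Theorem \ref{T2} gives (i).

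Conversely, let $\rank B\ge2$, and suppose that $CB$ and $CAB$ are dependent for every row $C$. Then $CAB=a(C)\,CB$ whenever $CB\ne0$. If $C_1B$ and $C_2B$ are independent, linearity gives $a(C_1)=a(C_1+C_2)=a(C_2)$. If they are nonzero and dependent, compare both with a third row. So $a$ is constant on a dense set of rows, and $AB=aB$.

Therefore, when (ii) fails, the rows $C$ for which $CB$ and $CAB$ are dependent form a proper algebraic set, which has measure zero. Theorem \ref{T3} applies to every other row, and (i) fails.\qed

\begin{thebibliography}{00}

\bibitem{AC} H. Attouch and M.-O. Czarnecki, \emph{Asymptotic behavior of coupled dynamical systems with multiscale aspects}, J. Differential Equations 248 (2010), 1315--1344.

\bibitem{ACP} H. Attouch, M.-O. Czarnecki and J. Peypouquet, \emph{Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities}, SIAM J. Optim. 21 (2011), 1251--1274.

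\bibitem{Bai} J.-B. Baillon, \emph{Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$}, J. Funct. Anal. 28 (1978), 369--376.

\bibitem{BB} H. H. Bauschke and J. M. Borwein, \emph{On the convergence of von Neumann's alternating projection algorithm for two sets}, Set-Valued Anal. 1 (1993), 185--212.

\bibitem{BT} H. H. Bauschke and T. T. Tung, \emph{A family of alternating projection examples whose Ces\`aro means fail to converge strongly}, arXiv:2611.14829.

\bibitem{BST} J. M. Borwein, B. Sims and M. K. Tam, \emph{Norm convergence of realistic projection and reflection methods}, arXiv:1312.7323.

\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek and D. A. Hulett, \emph{Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics}, arXiv:2505.14389.

\bibitem{BHS} A. Brown, P. R. Halmos and A. L. Shields, \emph{Ces\`aro operators}, Acta Sci. Math. (Szeged) 26 (1965), 125--137.

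\bibitem{Bru} R. E. Bruck, \emph{Asymptotic convergence of nonlinear contraction semigroups in Hilbert space}, J. Funct. Anal. 18 (1975), 15--26.

\bibitem{BC} M. N. B\`ui and P. L. Combettes, \emph{The Douglas--Rachford algorithm converges only weakly}, SIAM J. Control Optim. 58 (2020), 1118--1120.

\bibitem{CKR} C. Clason, B. Kaltenbacher and E. Resmerita, \emph{Regularization of ill-posed problems with non-negative solutions}, arXiv:1805.01722.

\bibitem{CW} P. L. Combettes and V. R. Wajs, \emph{Signal recovery by proximal forward-backward splitting}, Multiscale Model. Simul. 4 (2005), 1168--1200.

\bibitem{CNP} M.-O. Czarnecki, N. Noun and J. Peypouquet, \emph{Splitting forward-backward penalty scheme for constrained variational problems}, arXiv:1408.0974.

\bibitem{DDD} I. Daubechies, M. Defrise and C. De Mol, \emph{An iterative thresholding algorithm for linear inverse problems with a sparsity constraint}, Comm. Pure Appl. Math. 57 (2004), 1413--1457.

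\bibitem{Dun} J. C. Dunn, \emph{Global and asymptotic convergence rate estimates for a class of projected gradient processes}, SIAM J. Control Optim. 19 (1981), 368--400.

\bibitem{Eic} B. Eicke, \emph{Iteration methods for convexly constrained ill-posed problems in Hilbert space}, Numer. Funct. Anal. Optim. 13 (1992), 413--429.

\bibitem{GRV} G. Garrigos, L. Rosasco and S. Villa, \emph{Thresholding gradient methods in Hilbert spaces: support identification and linear convergence}, arXiv:1712.00357.

\bibitem{Gul} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{Hun} H. S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{Mur} F. Murat, \emph{Compacit\'e par compensation}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978), 489--507.

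\bibitem{Nas} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.

\bibitem{NW} C. Natemeyer and D. Wachsmuth, \emph{A proximal gradient method for control problems with nonsmooth and nonconvex control cost}, arXiv:2007.11426.

\bibitem{Opi} Z. Opial, \emph{Weak convergence of the sequence of successive approximations for nonexpansive mappings}, Bull. Amer. Math. Soc. 73 (1967), 591--597.

\bibitem{PV} J. Preininger and P. T. Vuong, \emph{On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions}, Comput. Optim. Appl. 70 (2018), 221--238.

\bibitem{QPS} S. Qu, J. Peypouquet and M. Staudigl, \emph{Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization}, arXiv:2607.09495.

\bibitem{SZ} O. Shamir and T. Zhang, \emph{Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes}, Proc. 30th International Conference on Machine Learning, 2013.

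\bibitem{Vis} A. Visintin, \emph{Strong convergence results related to strict convexity}, Comm. Partial Differential Equations 9 (1984), 439--466.

\end{thebibliography}
\end{document}
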